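Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the Symmetry of the Constant in Křivan's Intersection Condition

**Abstract.** Křivan's condition for the equality $T_{K\cap L}(x)=T_K(x)\cap T_L(x)$ bounds the multiplier of only one of the two closed convex sets. We ask whether its best constant, normalized to be at least 1, depends on which set is chosen. Written as an error bound, the condition makes sense in any metric space. We prove that the constant is symmetric in every complete CAT(0) space, and so in every Hilbert space. It defines an angle which gives the exact worst-case error of alternating projections and, when acute, all continuous monotone homogeneous error bounds of the pair. Among complete simply connected Riemannian manifolds, the symmetry characterizes nonpositive curvature. In a Banach space of dimension at least two, the worst asymmetry of convex sets equals the worst asymmetry of lines. Hence, symmetry holds exactly in Hilbert spaces and Radon planes, and the largest ratio of the two constants in $L^p$ is $2^{|1-2/p|}$.

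**Key Words.** Contingent cone, support function, error bound, Hadamard space, Birkhoff orthogonality, alternating projections.

## 1. Introduction

The contingent cone to an intersection can be computed from the cones to the individual sets only under a qualification condition. Let $K,L$ be closed convex subsets of a Hilbert space $X$, with $M:=K\cap L\neq\emptyset$, and let $\sigma$ denote the support function. Křivan (Ref. 1) obtained the formula $T_M(x)=T_K(x)\cap T_L(x)$ from the assumption that, for some $c>0$ and all $e\in X^*$,

$$\sigma_M(e)=\inf\{\sigma_L(e-e')+\sigma_K(e')\mid \|e'\|\le c\|e\|\}. \tag{1}$$

Write $d_C$ for the distance to a set $C$. By a standard duality argument (compare Refs. 2–3, and see Lemma 3.1), condition (1) is equivalent, in any Banach space, to

$$d_M(x)\le c\,d_K(x),\qquad x\in L. \tag{2}$$

Let $c(K,L)$ be the least $c\ge1$ satisfying (2), or $\infty$ if there is none. The restriction $c\geq 1$ matters only when $L\subset K$.

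Křivan's conclusion is symmetric in $K$ and $L$, while his hypothesis is not. Does the constant depend on the order of the sets? The triangle inequality gives

$$c(L,K)\le c(K,L)+1, \tag{3}$$

and the whole loss can occur. In $\mathbf R^2$ with the $\ell^1$-norm, the lines $K=\mathbf R(1,1)$ and $L=\mathbf R(1,0)$ have $c(K,L)=1$ and $c(L,K)=2$.

For linear subspaces, the question is classical. The number $1/c(K,L)$ is then Kato's minimum gap, which is symmetric in a Hilbert space and equals the sine of the Friedrichs angle (see Ref. 4, Section IV.4, for the minimum gap). For complementary subspaces, the symmetry is the identity $\|P\|=\|I-P\|$ for oblique projections (Ref. 5). Gurariy (Ref. 6) showed that symmetry for subspaces characterizes Hilbert spaces in dimension at least three. Stern (Ref. 7) bounded $\|I-P\|/\|P\|$ in Banach spaces by means of Banach–Mazur distances.

For general sets, Kruger, Luke, and Thao (Ref. 8, Proposition 1 and Remark 1) studied the local version of $c(K,L)$ and noted that it is not symmetric. They compared it with the best local constant $\kappa$ in $d_M\le\kappa\max\{d_K,d_L\}$, obtaining

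$$c\le\kappa\le2c+1. \tag{4}$$

Dual formulas for $\kappa$ in the convex case appear in Refs. 8–9. We know of no earlier treatment of the symmetry question for arbitrary convex sets.

In Section 2, we prove that $c(K,L)=c(L,K)$ for closed convex sets in any Hadamard space, where no duality is available. For such sets with $1<c<\infty$, the estimates (4) become an identity. We also obtain the Kayalar–Weinert formula for alternating projections, known for subspaces (Ref. 10), for every intersecting pair of closed convex sets. Upper bounds for convex sets were given in Refs. 11–13, those of Ref. 12 in terms of a notion of angle; a converse with different constants is recalled in Ref. 8, Proposition 5. In Section 3, we use the support function form (1) to find the optimal replacement for (3) in each Banach space.

## 2. Main Result

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. Once a base point $z$ is fixed, $u[s]$ denotes the point of the segment $[z,u]$ at distance $s$ from $z$. We use the following facts (Ref. 14, Chapters I.1 and II.1–II.3).

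If $v$ is the midpoint of $[v_1,v_2]$, then, for every $u$,

$$d(u,v)^2\le\tfrac12d(u,v_1)^2+\tfrac12d(u,v_2)^2-\tfrac14d(v_1,v_2)^2. \tag{5}$$

For $u,v\ne z$ and $\lambda,\mu>0$, the Alexandrov angle $\angle_z(u,v)$ satisfies

$$\lim_{s\downarrow0}s^{-2}d(u[\lambda s],v[\mu s])^2=\lambda^2+\mu^2-2\lambda\mu\cos\angle_z(u,v). \tag{6}$$

Angles at $z$ obey the triangle inequality and do not exceed the Euclidean comparison angles. In particular,

$$d(u,v)^2\ge d(u,z)^2+d(v,z)^2-2d(u,z)d(v,z)\cos\angle_z(u,v). \tag{7}$$

If $C$ is nonempty, closed, and convex, then $d_C$ is convex, and the metric projection $P_C$ is nonexpansive and constant on $[w,P_Cw]$. For $w\notin C$ and $p\in C\setminus\{P_Cw\}$, we have $\angle_{P_Cw}(w,p)\ge\pi/2$. Hence,

$$d(w,p)^2\ge d_C(w)^2+d(P_Cw,p)^2,\qquad w\in X,\ p\in C. \tag{8}$$

To cover global and local constants together, let $U$ be either $X$ or an open ball centered at a point of $M$. Then, $U$ is convex and invariant under $P_K,P_L,P_M$. Define $c_U(K,L)$ like $c(K,L)$, with (2) required only on $L\cap U$.

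**Definition 2.1.** For $w\notin M$, put

$$\alpha(w):=\arcsin\frac{d_K(w)}{d_M(w)},\qquad\beta(w):=\arcsin\frac{d_L(w)}{d_M(w)}.$$

The angle of $K$ and $L$ in $U$ is

$$\theta:=\min\Big\{\pi/2,\ \inf_{w\in U\setminus M}[\alpha(w)+\beta(w)]\Big\}.$$

**Theorem 2.1.** Let $K,L$ be closed convex subsets of a Hadamard space, let $M=K\cap L\ne\emptyset$, and let $U\not\subset M$ be as above.

(i) With the convention $1/0=\infty$,

$$c_U(K,L)=c_U(L,K)=1/\sin\theta.$$

(ii) If $\theta<\pi/2$, then, for each $\tau\in[0,\theta]$, there are $u_j\in U\setminus M$ with $\alpha(u_j)\to\theta-\tau$ and $\beta(u_j)\to\tau$.

(iii) For every integer $n\ge1$,

$$\sup_{w\in U\setminus M}\frac{d_M((P_KP_L)^nw)}{d_M(w)}=\cos^{2n-1}\theta.$$

The proof rests on two lemmas, in which $\theta<\pi/2$. We call a sequence $w_j\in U\setminus M$ *minimizing* if $\alpha_j+\beta_j\to\theta$, where $\alpha_j:=\alpha(w_j)$ and $\beta_j:=\beta(w_j)$. Finitely many terms will be discarded whenever convenient; in particular, we assume $\alpha_j+\beta_j<\pi/2$. Put

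$$z_j:=P_Mw_j,\qquad x_j:=P_Lw_j,\qquad y_j:=P_Kw_j,\qquad r_j:=d(w_j,z_j).$$

Since $d(w_j,x_j)=r_j\sin\beta_j<r_j$, we have $x_j\ne z_j$. For the same reason, the comparison angle $\psi_j$ at $z_j$ of the triangle $z_j,w_j,x_j$ is at most $\beta_j$. Arguing in the same way for $y_j$, we get

$$\angle_{z_j}(w_j,x_j)\le\psi_j\le\beta_j,\qquad\angle_{z_j}(w_j,y_j)\le\alpha_j. \tag{9}$$

The main point is that $z_j$ remains an almost nearest point of $M$ when $w_j$ is replaced by $x_j$.

**Lemma 2.1.** For every minimizing sequence, there are $\epsilon_j\to0$ such that

$$d_M(u)\ge(1-\epsilon_j)\,d(u,z_j),\qquad u\in[z_j,x_j]. \tag{10}$$

**Proof.** We may assume that $M$ has more than one point. Let

$$q_j:=\sup_{p\in M\setminus\{z_j\}}\max\{0,\cos\angle_{z_j}(x_j,p)\}.$$

By (7), $d_M(u)^2\ge(1-q_j^2)d(u,z_j)^2$ on $[z_j,x_j]$. It is therefore enough to show that $q_j\to0$. Choose arbitrary points $p_j\in M\setminus\{z_j\}$, and put

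$$a_j:=\cos\angle_{z_j}(w_j,p_j)\le0,\qquad b_j:=\cos\angle_{z_j}(x_j,p_j).$$

Pass to any subsequence along which $(\alpha_j,\beta_j,a_j,b_j)$ converges, say to $(\bar\alpha,\bar\beta,a,b)$. We must prove that $b\le0$. If $\bar\beta=0$, this follows from (9), because $\angle_{z_j}(x_j,p_j)\ge\pi/2-\beta_j$. So, let $\bar\beta>0$.

Fix $j$ and $t\in(0,1)$, and take $z_j$ as the base point. For small $s>0$, let $v_s$ be the midpoint of $w_j[2s]$ and $p_j[2ts]$. We estimate its distances to $K$, $L$, and $M$. The function $d_K$ is convex and vanishes on $[z_j,p_j]$, so

$$d_K(v_s)\le\tfrac12d_K(w_j[2s])\le s\sin\alpha_j. \tag{11}$$

For $u\ne z_j$ and $\lambda>0$, formulas (5) and (6) give

$$\limsup_{s\downarrow0}\frac{d(u[\lambda s],v_s)^2}{s^2}\le\lambda^2+1+2ta_j+t^2-2\lambda\big[\cos\angle_{z_j}(u,w_j)+t\cos\angle_{z_j}(u,p_j)\big]. \tag{12}$$

Take $u=x_j$ and $\lambda=\cos\beta_j$. Since $[z_j,x_j]\subset L$, we obtain from (9) that

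$$\limsup_{s\downarrow0}s^{-2}d_L(v_s)^2\le\sin^2\beta_j+2t(a_j-b_j\cos\beta_j)+t^2. \tag{13}$$

Next, take $u=w_j$ in (12). Since $d_M(w_j[\lambda s])=\lambda s$,

$$\liminf_{s\downarrow0}s^{-1}d_M(v_s)\ge\lambda-\big[\lambda^2-2\lambda(1+ta_j)+1+2ta_j+t^2\big]^{1/2}.$$

Letting $\lambda\to\infty$ yields

$$\liminf_{s\downarrow0}s^{-1}d_M(v_s)\ge1+ta_j>0. \tag{14}$$

For small $s$, we thus have $v_s\in U\setminus M$, and so $\theta\le\alpha(v_s)+\beta(v_s)$. Insert (11), (13), and (14), let $s\downarrow0$, and then let $j\to\infty$. With $\arcsin r:=\pi/2$ for $r>1$, the result is

$$\theta\le\arcsin\frac{\sin\bar\alpha}{1+ta}+\arcsin\frac{[\sin^2\bar\beta+2t(a-b\cos\bar\beta)+t^2]^{1/2}}{1+ta},\qquad0<t<1.$$

At $t=0$, the right-hand side equals $\bar\alpha+\bar\beta=\theta$. It is differentiable there, because $\bar\alpha<\pi/2$ and $0<\bar\beta<\pi/2$. Its derivative must be nonnegative, that is,

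$$-a\tan\bar\alpha+\frac{a\cos\bar\beta-b}{\sin\bar\beta}\ge0.$$

This gives $b\le a\cos\theta/\cos\bar\alpha\le0$. □

**Lemma 2.2.** If a minimizing sequence $w_j$ lies in $K$, then $x_j=P_Lw_j$ is also minimizing, and

$$d_M(x_j)/d_M(w_j)\to\cos\theta.$$

**Proof.** Here, $\alpha_j=0$ and $\beta_j\to\theta$. Put $\rho_j:=d(x_j,z_j)$, so that $0<\rho_j\le r_j$. By (10),

$$(1-\epsilon_j)\rho_j\le d_M(x_j)\le\rho_j. \tag{15}$$

Thus, $x_j\in U\setminus M$ for large $j$. As $\beta(x_j)=0$, we have $\alpha(x_j)\ge\theta$.

The point $w_j[\rho_j\cos\psi_j]$ belongs to $K$. By the CAT(0) inequality, its distance from $x_j$ is at most $\rho_j\sin\psi_j$. Therefore,

$$(1-\epsilon_j)\sin\theta\le(1-\epsilon_j)\sin\alpha(x_j)\le\sin\psi_j\le\sin\beta_j.$$

Hence, $\alpha(x_j)\to\theta$ and $\psi_j\to\theta$. The law of cosines in the comparison triangle reads

$$\sin^2\beta_j=(\rho_j/r_j-\cos\psi_j)^2+\sin^2\psi_j.$$

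So, $\rho_j/r_j\to\cos\theta$, and (15) completes the proof. □

**Proof of Theorem 2.1.** The definition of $\theta$ is symmetric, so both lemmas also hold with $K$ and $L$ exchanged.

(i) On $(L\cap U)\setminus M$, we have $\beta=0$, and hence $\alpha\ge\theta$. This gives $c_U(K,L)\le1/\sin\theta$, with equality if $\theta=\pi/2$.

Let $\theta<\pi/2$, and take any minimizing sequence. By (9),

$$\phi_j:=\angle_{z_j}(x_j,y_j)\le\alpha_j+\beta_j<\pi/2.$$

For fixed $j$, formula (6) gives

$$d_K(x_j[s])\le d(x_j[s],y_j[s\cos\phi_j])=s\sin\phi_j+o(s).$$

Choose $s_j>0$ so small that the point $u_j:=x_j[s_j]\in L\cap U$ satisfies $d_K(u_j)\le s_j(\sin\phi_j+1/j)$. By Lemma 2.1, $d_M(u_j)\ge(1-\epsilon_j)s_j$. Thus, $u_j$ is a minimizing sequence contained in $L$, and $c_U(K,L)\ge1/\sin\theta$. Exchanging the sets, we obtain a minimizing sequence in $K$ and the same value for $c_U(L,K)$.

(ii) The case $\theta=0$ is immediate. Otherwise, take a minimizing sequence $w_j$ in $K$, put $\lambda:=\tan\tau/\tan\theta$, and let $u_j\in[x_j,w_j]$ satisfy $d(u_j,x_j)=\lambda d(w_j,x_j)$. Then, $P_Lu_j=x_j$. The convexity of $d_K$ and (8) give

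$$d_L(u_j)=\lambda r_j\sin\beta_j,\qquad d_K(u_j)\le(1-\lambda)d_K(x_j),\qquad d_M(u_j)^2\ge d_L(u_j)^2+d_M(x_j)^2.$$

By Lemma 2.2, $d_M(x_j)/r_j\to\cos\theta$ and $d_K(x_j)/r_j\to\sin\theta\cos\theta$. With $R:=\cos\theta/\cos\tau$, we conclude that

$$\lim\frac{d_L(u_j)}{r_j}=R\sin\tau,\qquad\limsup\frac{d_K(u_j)}{r_j}\le R\sin(\theta-\tau),\qquad\liminf\frac{d_M(u_j)}{r_j}\ge R.$$

So, $\limsup\beta(u_j)\le\tau$ and $\limsup\alpha(u_j)\le\theta-\tau$. Since $\alpha(u_j)+\beta(u_j)\ge\theta$, both sequences converge to these values.

(iii) The upper bound is the usual argument (Refs. 11, 13). The first projection does not increase $d_M$. For $x\in L\cap U$, inequality (8) and part (i) give

$$d_M(P_Kx)^2\le d_M(x)^2-d_K(x)^2\le\cos^2\theta\;d_M(x)^2.$$

The same holds with the sets exchanged, so the supremum is at most $\cos^{2n-1}\theta$. This settles the case $\theta=\pi/2$.

If $\theta<\pi/2$, start from a minimizing sequence in $L$. The first projection leaves it unchanged. By Lemma 2.2, each of the remaining $2n-1$ projections produces another minimizing sequence and multiplies $d_M$ by a factor tending to $\cos\theta$. □

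**Corollary 2.1.** Under the assumptions of Theorem 2.1, let $c:=c_U(K,L)<\infty$, so that $\theta=\arcsin(1/c)$. Then, on all of $U$,

$$d_M^2\le c^2\big(d_K^2+d_L^2+2d_Kd_L\cos\theta\big). \tag{16}$$

Suppose also that $c>1$. Let $N:\mathbf R_+^2\to\mathbf R_+$ be continuous, positively homogeneous of degree one, and nondecreasing in each variable. Then, $d_M\le N(d_K,d_L)$ holds on $U$ if and only if

$$N(\sin(\theta-\tau),\sin\tau)\ge1,\qquad0\le\tau\le\theta. \tag{17}$$

Thus, $K,L$ satisfy exactly the same bounds of this form as two lines meeting at the angle $\theta$ in the Euclidean plane.

**Proof.** For $w\in U\setminus M$, there is $\tau\in[0,\theta]$ with $\tau\le\beta(w)$ and $\theta-\tau\le\alpha(w)$. Hence, (17) is sufficient, even when $c=1$. Inequality (16) is the special case given by the identity

$$\sin^2(\theta-\tau)+\sin^2\tau+2\sin(\theta-\tau)\sin\tau\cos\theta=\sin^2\theta.$$

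The necessity of (17) follows from Theorem 2.1(ii). □

**Remark 2.1.** For $1<c<\infty$, the best constant in $d_M\le\kappa\max\{d_K,d_L\}$ is therefore $1/\sin(\theta/2)$. Equivalently,

$$\kappa^2=2c\big(c+\sqrt{c^2-1}\big). \tag{18}$$

Now, let the radius of $U$ tend to zero. For closed convex sets in a Hadamard space, we find that the local one-sided constant of Ref. 8 is symmetric, and that (18) replaces (4) whenever this constant lies in $(1,\infty)$.

Convexity cannot be dropped from Theorem 2.1: the sets $K=\{0,2\}$ and $L=\{0,1\}$ in $\mathbf R$ give equality in (3). The curvature assumption cannot be dropped either. Below, a subset of a manifold is called convex if it contains all minimizing geodesics between its points.

**Proposition 2.1.** Let $X$ be a complete simply connected smooth Riemannian manifold. Then, $c(K,L)=c(L,K)$ for all intersecting closed convex sets $K,L$ if and only if the sectional curvature of $X$ is nonpositive.

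**Proof.** If the curvature is nonpositive, then $X$ is a Hadamard space, and Theorem 2.1 applies.

Suppose that a tangent plane at $z$ has curvature $k>0$. Let $u,v$ be unit vectors in this plane making the angle $\pi/3$. The standard expansion of the distance in normal coordinates gives, for small $s,t\ge0$,

$$d(\exp_zsu,\exp_ztv)^2=s^2+t^2-st-\tfrac k4s^2t^2+O((s+t)^5).$$

For small $\epsilon>0$, the segments

$$L:=\{\exp_zsu\mid0\le s\le2\epsilon\},\qquad K:=\{\exp_ztv\mid0\le t\le\epsilon\}$$

are convex and meet only at $z$. Taking $s=2\epsilon$ and $t=\epsilon$, we obtain

$$c(K,L)^{-2}\le\tfrac34-\tfrac k4\epsilon^2+O(\epsilon^3).$$

For $0<t\le\epsilon$, a point of $L$ nearest to $y=\exp_ztv$ has parameter $s=\lambda t$ with $0\le\lambda\le2$. Since $\lambda^2\le2(\lambda-\frac12)^2+\frac12$, we have, when $k\epsilon^2\le2$,

$$d_L(y)^2/t^2=\tfrac34+(\lambda-\tfrac12)^2-\tfrac k4\lambda^2t^2+O(t^3)\ge\tfrac34-\tfrac k8\epsilon^2-O(\epsilon^3).$$

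The last expression is thus a lower bound for $c(L,K)^{-2}$. Hence, $c(K,L)>c(L,K)$ for small $\epsilon$. □

## 3. Banach Spaces

Let $X,Y$ be real Banach spaces, with $\dim X\ge2$. As in Ref. 1, we allow a map $A\in\mathscr L(X,Y)$. Let $L\subset X$ and $K\subset Y$ be closed and convex, with $M:=L\cap A^{-1}(K)\ne\emptyset$. Křivan's condition now reads

$$\sigma_M(e)=\inf\{\sigma_L(e-A^*e')+\sigma_K(e')\mid e'\in Y^*,\ \|e'\|\le c\|e\|\},\qquad e\in X^*. \tag{19}$$

**Definition 3.1.** For $\gamma\ge1$, put

$$\Phi_X(\gamma):=\sup\{\|I-P\|\mid P\text{ is a rank-one linear projection on }X,\ \|P\|\le\gamma\}.$$

This function is nondecreasing, and $1\le\Phi_X(\gamma)\le\gamma+1$.

**Theorem 3.1.** (i) Let (19) hold, and put $\gamma:=\max\{1,c\|A\|\}$. Then,

$$d_M(x)\le c\,d_K(Ax)+\Phi_X(\gamma)\,d_L(x),\qquad x\in X. \tag{20}$$

(ii) For every $\gamma\ge1$,

$$\sup\{c(L,K)\mid c(K,L)\le\gamma\}=\Phi_X(\gamma),$$

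whether the supremum is taken over all intersecting closed convex sets $K,L\subset X$ or only over pairs of distinct lines through the origin.

We need three lemmas. Let

$$\Lambda(e):=\{e'\in Y^*\mid\sigma_L(e-A^*e')+\sigma_K(e')\le\sigma_M(e)\}$$

be the set of multipliers of $e$. The opposite inequality holds for every $e'$. Support functions are weak\* lower semicontinuous and dual balls are weak\* compact. So, $\Lambda(e)$ is weak\* closed, and (19) says that $\Lambda(e)$ always has an element of norm at most $c\|e\|$. We also use the formula

$$d_M(x)=\sup\{\langle e,x\rangle-\sigma_M(e)\mid\|e\|\le1,\ \sigma_M(e)<\infty\}. \tag{21}$$

**Lemma 3.1.** Condition (19) holds if and only if $d_M(x)\le c\,d_K(Ax)$ for all $x\in L$.

**Proof.** If $\sigma_M(e)<\infty$ and $e'\in\Lambda(e)$, then, for every $x\in X$,

$$\begin{aligned}\langle e,x\rangle-\sigma_M(e)&=[\langle e',Ax\rangle-\sigma_K(e')]+[\langle e-A^*e',x\rangle-\sigma_L(e-A^*e')]\\&\le\|e'\|\,d_K(Ax)+\|e-A^*e'\|\,d_L(x).\end{aligned} \tag{22}$$

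Together with (21), this shows that (19) implies the error bound.

Conversely, apply the minimax theorem to the function $\langle e,x\rangle-\langle e',Ax-y\rangle$. It is affine in $(x,y)\in L\times K$, and it is affine and weak\* continuous in $e'$. We get

$$\min_{\|e'\|\le c\|e\|}[\sigma_L(e-A^*e')+\sigma_K(e')]=\sup_{x\in L}[\langle e,x\rangle-c\|e\|d_K(Ax)].$$

Under the error bound, the expression on the right is at most $\sup_{x\in L}[\langle e,x\rangle-\|e\|d_M(x)]\le\sigma_M(e)$. □

The next lemma reduces the problem to two dimensions. It shows that the bound in (19), imposed on a least multiplier, persists along a whole ray of functionals.

**Lemma 3.2.** Let (19) hold, and let $\sigma_M(e)<\infty$. Then, $\Lambda(e)$ has an element $e'$ of least norm. With $f:=A^*e'$ and $g:=e-f$, it satisfies

$$\|e'\|\le c\|f+tg\|,\qquad t\ge0. \tag{23}$$

**Proof.** Existence follows from weak\* compactness. The numbers $\sigma_K(e')$ and $\sigma_L(g)$ are finite. Fix $t\ge0$, and put $h:=f+tg$. Then,

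$$\sigma_M(h)\le\sigma_K(e')+t\sigma_L(g).$$

Choose $h'\in\Lambda(h)$ with $\|h'\|\le c\|h\|$. Put $\epsilon:=1/(2+t)$ and $e'':=(1-\epsilon)e'+\epsilon h'$. Then,

$$e-A^*e''=(1-\epsilon t)g+\epsilon(h-A^*h').$$

By sublinearity,

$$\begin{aligned}\sigma_L(e-A^*e'')+\sigma_K(e'')&\le(1-\epsilon t)\sigma_L(g)+(1-\epsilon)\sigma_K(e')+\epsilon\sigma_M(h)\\&\le\sigma_L(g)+\sigma_K(e')=\sigma_M(e).\end{aligned}$$

So, $e''\in\Lambda(e)$. Minimality gives $\|e'\|\le(1-\epsilon)\|e'\|+\epsilon\|h'\|$, and hence $\|e'\|\le\|h'\|\le c\|h\|$. □

**Lemma 3.3.** The function $\Phi_X$ is right continuous. If $\gamma\ge1$ and $f,g\in X^*$ satisfy $\|f\|\le\gamma\|f+tg\|$ for all $t\ge0$, then

$$\|g\|\le\Phi_X(\gamma)\|f+g\|.$$

**Proof.** Write a rank-one projection of norm at most $\gamma+\epsilon$ as $P=\langle h,\cdot\rangle u$, where $\|u\|=\langle h,u\rangle=1$ and $\|h\|\le\gamma+\epsilon$.

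If $\gamma>1$, choose $h_0$ with $\|h_0\|=\langle h_0,u\rangle=1$. Replace $h$ by $(1-\delta)h+\delta h_0$, where $\delta:=\epsilon/(\gamma-1+\epsilon)$. The new projection has norm at most $\gamma$ and lies within $\delta(\gamma+\epsilon+1)$ of $P$.

If $\gamma=1$, the Bishop–Phelps–Bollobás theorem (Ref. 15) gives unit vectors $u_1,h_1$ with $\langle h_1,u_1\rangle=1$, within $O(\sqrt\epsilon)$ of $u$ and $h/\|h\|$, respectively. The implied constant is absolute. Thus, $P$ lies within $O(\sqrt\epsilon)$ of a rank-one projection of norm one. Right continuity follows in both cases.

For the second assertion, we may assume $f\ne0$. Let $\gamma'>\gamma$. The weak\* closed ray $\{f+tg\mid t\ge0\}$ misses the weak\* compact ball of radius $\|f\|/\gamma'$ about the origin. By separation, there is a unit vector $u\in X$ with

$$\langle f,u\rangle>\|f\|/\gamma',\qquad\langle g,u\rangle\ge0.$$

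The projection $P:=\langle f,\cdot\rangle u/\langle f,u\rangle$ has norm at most $\gamma'$. With $s:=\langle g,u\rangle/\langle f,u\rangle\ge0$, we have $(I-P)^*(f+g)=g-sf$. Therefore,

$$g=\frac1{1+s}(I-P)^*(f+g)+\frac s{1+s}(f+g).$$

Since $\Phi_X\ge1$, this yields $\|g\|\le\Phi_X(\gamma')\|f+g\|$. Let $\gamma'\downarrow\gamma$. □

**Proof of Theorem 3.1.** (i) Let $\|e\|\le1$ and $\sigma_M(e)<\infty$, and take $e',f,g$ from Lemma 3.2. Inequality (23) with $t=1$ gives $\|e'\|\le c$. It also gives $\|f\|\le\gamma\|f+tg\|$ for all $t\ge0$, so $\|g\|\le\Phi_X(\gamma)$ by Lemma 3.3. Now, (20) follows from (21) and (22).

(ii) Let $c(K,L)\le\gamma$. By Lemma 3.1, part (i) applies with $A=I$ and $c=\gamma$. Taking $x\in K$ in (20), we get $c(L,K)\le\Phi_X(\gamma)$.

Conversely, let $P$ be a projection onto a line $L=\mathbf Ru$, with $\|P\|\le\gamma$. Let $x$ be a unit vector with $v:=(I-P)x\ne0$, and put $K:=\mathbf Rv$. Since $P(u-sv)=u$ for all $s$, and $d_L(v)\le\|x\|=1$,

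$$c(K,L)=\|u\|/d_K(u)\le\gamma,\qquad c(L,K)=\|v\|/d_L(v)\ge\|(I-P)x\|.$$

Taking the supremum over $x$ and $P$ shows that lines already give the value $\Phi_X(\gamma)$. □

Theorem 3.1 carries the known geometry of pairs of lines over to arbitrary convex sets. A vector $u$ is Birkhoff orthogonal to $v$ if $d_{\mathbf Rv}(u)=\|u\|$. A Radon plane is a two-dimensional space in which this relation is symmetric. The space $X$ is uniformly nonsquare if $\min\{\|u+v\|,\|u-v\|\}$ stays bounded away from 2 for $u,v$ in the unit ball.

**Corollary 3.1.** Let $\operatorname{as}(X)$ be the supremum of $c(L,K)/c(K,L)$ over all intersecting closed convex sets $K,L\subset X$ with $c(K,L)<\infty$. Then,

$$\operatorname{as}(X)=\sup\Big\{\frac{d_{\mathbf Rv}(u)}{d_{\mathbf Ru}(v)}\ \Big|\ u,v\text{ are linearly independent unit vectors}\Big\}\in[1,2]. \tag{24}$$

Moreover:

(i) $\operatorname{as}(X)=1$ if and only if $X$ is a Hilbert space or a Radon plane;

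(ii) $\operatorname{as}(L^p)=2^{|1-2/p|}$ for every $L^p$-space of dimension at least two, $1\le p\le\infty$;

(iii) $\operatorname{as}(X)<2$ if and only if $X$ is uniformly nonsquare.

**Proof.** Formula (24) follows from Theorem 3.1(ii) and (3). Replacing a norm by one lying between it and $D$ times it changes each constant $c(K,L)$ by a factor of at most $D$. It therefore changes $\operatorname{as}(X)$ by a factor of at most $D^2$. For projections, this comparison is due to Stern (Ref. 7).

(i) If $\operatorname{as}(X)=1$, then (24) shows that Birkhoff orthogonality is symmetric. In dimension at least three, this forces the norm to come from an inner product (Ref. 16).

Conversely, in any normed plane,

$$d_{\mathbf Rv}(u)=|\det(u,v)|/\|v\|_a,\qquad\|v\|_a:=\sup_{\|x\|\le1}|\det(x,v)|.$$

In a Radon plane, $\|\cdot\|_a$ is a constant multiple of the norm (Ref. 17), so the ratio in (24) equals 1. Every plane in a Hilbert space is a Radon plane.

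(ii) For $1<p<\infty$, every two-dimensional subspace of $L^p$ has Banach–Mazur distance at most $2^{|1/2-1/p|}$ from the Euclidean plane (Ref. 18). This gives the upper bound, which for $p=1,\infty$ is contained in (24).

For the lower bound, take $u=(1,0)$ and $v=2^{-1/p}(1,1)$ in an isometric copy of $(\mathbf R^2,\|\cdot\|_p)$. Then, $d_{\mathbf Rv}(u)=2^{1/p-1}$ and $d_{\mathbf Ru}(v)=2^{-1/p}$. One of the two ratios of these numbers is $2^{|1-2/p|}$.

(iii) The argument parallels Thele's result on the radial projection (Ref. 19). A space that is not uniformly nonsquare contains almost isometric copies of $(\mathbf R^2,\|\cdot\|_1)$. Hence, $\operatorname{as}(X)=2$ by (ii).

Conversely, let $\operatorname{as}(X)=2$. Since $\Phi_X(\gamma)/\gamma\le1+1/\gamma$, Theorem 3.1(ii) and right continuity give $\Phi_X(1)=2$. So, there are projections $P_j$ of norm one and unit vectors $x_j$ with $\|x_j-P_jx_j\|\to2$. Then, $\|P_jx_j\|\to1$, and

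$$\|x_j+P_jx_j\|\ge\|P_j(x_j+P_jx_j)\|=2\|P_jx_j\|\to2.$$

Thus, $X$ is not uniformly nonsquare. □
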